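\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\Rec}{\mathrm{Rec}}

\title{Unfaithful Probability Distributions beyond the Binary Triple:\\
Recognising Independence Tables Is $\ER$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The independences that can hold together in a binary triple form a short list. This paper studies the same question for $n$ variables with $d$ states, when every independence statement with at most $k$ conditioning variables is prescribed as true or false. Existence of a distribution is decidable in polynomial time if $k=0$ or $(k,d)=(1,2)$. In every other case it is complete for the existential theory of the reals, even when the whole exponentially long table is given. One ternary variable among binary triples is enough for hardness. So are marginal violations of faithfulness in the binary directed acyclic graph (DAG) with two causes and many common effects. Moreover, some tables of $n$ binary variables force a dependence that is triply exponentially weak, and no table forces anything worse than triply exponential.
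\end{abstract}

\section{Introduction}

Constraint-based causal discovery fills in a table of conditional independence statements and looks for a DAG whose d-separations match it (Spirtes et al., 2000). Often only small conditioning sets are tested. Faithful tables are well understood. The matching DAGs can be recovered efficiently (Verma and Pearl, 1992; Wien\"obst and Li\'skiewicz, 2020), and every such table belongs to a strictly positive binary distribution (Meek, 1995).

Without faithfulness, one must first know which tables come from a distribution at all. Liu (2025) examines the combinations of statements in a binary triple, constructs unfaithful examples, and proposes to carry the analysis to other families of distributions. The classification for four discrete variables was completed by Mat\'u\v{s} (1999), and four binary variables are treated in the recent preprint arXiv:2612.43101. No finite list of inference rules of the usual kind works for all $n$ (Studen\'y, 1992; \v{S}ime\v{c}ek, 2006). This does not exclude an effective description. Indeed, Chv\'atal et al.\ (2016) and Mat\'u\v{s} (2018) describe the patterns of triples among any number of binary variables by linear systems.

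The known hardness results concern other settings. Implication between statements is undecidable when the number of states is unbounded (Li, 2023; K\"uhne and Yashfe, 2022). For binary variables it is co-NEXPTIME-hard (Makowski, 2024), where the input is a short list of statements about large sets of variables. For Gaussian variables it is as hard as deciding the solvability of real polynomial systems (Boege, 2022). None of these results gives the complexity of recognising a complete table with a fixed number of states.

The aim of this paper is to settle that question for every number of states and every size of conditioning set. The answer involves the class $\ER$ of problems reducible in polynomial time to the existential theory of the reals; it contains NP. Once conditioning is allowed, binary triples are the only case that is not $\ER$-complete (Theorem 2). The construction also has an unconditional statistical consequence, related to the failure of uniform consistency in Robins et al.\ (2003). There are binary tables for which \emph{every} distribution has a dependence that cannot be detected without $2^{2^{2^{\Omega(n)}}}$ observations (Theorem 3).

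The polynomial case is essentially due to Chv\'atal et al.\ (2016) and Mat\'u\v{s} (2018), and is proved here for completeness. The hardness results and Theorem 3(2) are, to our knowledge, new. They use von Staudt's encoding of arithmetic by points and lines, as do Mn\"ev (1988) and Shor (1991), and repeated squaring as in Goodman et al.\ (1989). Boege (2022) expresses incidence by conditional independence in the Gaussian case. Clarke et al.\ (2023) relate point configurations to discrete models with hidden variables.

In \S2 tables are defined, two lemmas are given, and binary triples are characterised. In \S3 the unfaithful examples are constructed. In \S4 the general theorems are proved, and \S5 contains the discussion.

\section{The independence table and the binary triple}

Let $X_i$, $i\in V$, be $n$ random variables with finitely many states. A \emph{statement} $s$ has the form $X_i\ci X_j\mid X_K$, where $i\ne j$ lie outside $K$ and may be exchanged. Its \emph{order} is $|K|$ and its \emph{support} is $\{i,j\}\cup K$. It holds under $P$ if
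\begin{equation}
\Delta_s(x)=P(x_i,x_j,x_K)P(x_K)-P(x_i,x_K)P(x_j,x_K)
\end{equation}
vanishes for all $x$. Liu (2025) treats conditioning events of probability zero differently; the two conventions agree when $P$ is strictly positive.

A \emph{table of order $k$} is a set of statements of order at most $k$, written with one bit for each possible statement. We allow $k=\infty$, in which case there are $\binom n2 2^{n-2}$ bits. Let $\I_k(P)$ be the table of statements that hold under $P$, and let $\I_G$ be the table of d-separations of a DAG $G$. Thus $P$ is faithful to $G$ when $\I_\infty(P)=\I_G$. For fixed $k$ and $d$, consider the following problem.

\begin{quote}
$\Rec(k,d)$: given a table $\I$ of order $k$, is there a distribution $P$ on $\{1,\dots,d\}^V$ with $\I_k(P)=\I$?
\end{quote}
In $\Rec^+(k,d)$, the distribution must be strictly positive.

A function is \emph{centred} if it has mean zero. The following facts are standard.

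\begin{lemma}
\begin{enumerate}
\item[(1)] For disjoint $A,B,C$, one has $X_A\ci X_B\mid X_C$ if and only if $X_a\ci X_b\mid X_K$ for all $a\in A$, $b\in B$ and $C\subseteq K\subseteq(A\cup B\cup C)\setminus\{a,b\}$.
\item[(2)] Suppose $X\ci Y\mid Z$. Then $X\ci Z$ implies $X\ci Z\mid Y$. The converse holds for strictly positive distributions.
\item[(3)] Suppose $X\ci Y\mid Z$, and let $f(X)$ and $h(Y)$ be centred. Then
\[
E[fh]=E\bigl[f\,E[h|Z]\bigr]=\bigl\langle E[f|Z],E[h|Z]\bigr\rangle .
\]
The inner product is that of the space of centred functions of $Z$, whose dimension is less than the number of states of $Z$.
\item[(4)] Given finitely many finite-valued random vectors $U$, one can choose a centred function $f_U$ of each, so that $E[f_Uf_{U'}]\ne0$ for every dependent pair $U\neq U'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is Lemma 2.2 of Studen\'y (2005). Part (2) follows from contraction and weak union in one direction, and from intersection and decomposition in the other. Part (3) follows by conditioning on $Z$. In (4), each $E[f_Uf_{U'}]$ is a nonzero polynomial on the vector space of all choices. Their product is therefore nonzero somewhere.
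\end{proof}

Densities will always be taken with respect to the uniform distribution. Let $\xi$ equal $1$ and $-1$ on the first two states of a variable and $0$ on the others. Put $\chi_T(x)=\prod_{i\in T}\xi(x_i)$.

\begin{lemma}
Fix at least two states for each variable. Let $\mathcal C$ be a family of subsets of $V$ that is closed under taking subsets. Suppose that consistent marginal densities are given on the members of $\mathcal C$, each within $3^{-n-1}$ of the constant $1$. Then there is a strictly positive distribution with these marginals under which no statement with support outside $\mathcal C$ holds.
\end{lemma}

\begin{proof}
Every function $g$ is uniquely a sum $\sum_T g_T$, where $g_T$ depends only on $x_T$ and has uniform mean zero in each of these coordinates. Its marginal on $W$ is $\sum_{T\subseteq W}g_T$.

For $T\in\mathcal C$, let $g_T$ be the $T$-component of the given density on $T$. By consistency, it is also the $T$-component of the density on every larger member of $\mathcal C$. By inclusion--exclusion, $|g_T|\le2^{|T|}3^{-n-1}$ for $T\neq\emptyset$, and these bounds sum to less than $1/3$. For $T\notin\mathcal C$, put $g_T=t_T\chi_T$ with $|t_T|<2^{-n-1}$. Then $\sum_Tg_T$ is a strictly positive density with the required marginals.

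Choose the numbers $t_T$ in order of increasing $|T|$. If $s$ has support $T$, then $\Delta_s(x)$ is affine in $t_T$, with slope a positive multiple of $\chi_T(x)$. So $s$ holds for at most one value of $t_T$, and we avoid these finitely many values. Later choices do not change the marginal on $T$.
\end{proof}

\begin{theorem}
Let $\I$ be a table of order $1$, and let $\Gamma$ be the set of pairs $ij$ for which $X_i\ci X_j$ is not in $\I$. Then $\I$ is the table of a strictly positive binary distribution if and only if there are numbers $w_e>0$, $e\in\Gamma$, such that for every statement $X_i\ci X_j\mid X_l$ in $\I$:
\begin{enumerate}
\item[(a)] $ij\in\Gamma$ if and only if both $il\in\Gamma$ and $lj\in\Gamma$;
\item[(b)] $X_i\ci X_l\mid X_j$ is in $\I$ if and only if $il\notin\Gamma$;
\item[(c)] $w_{ij}=w_{il}+w_{lj}$ if $ij\in\Gamma$.
\end{enumerate}
Both $\Rec^+(1,2)$ and $\Rec(1,2)$ are decidable in polynomial time.
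\end{theorem}

\begin{proof}
Nonconstant binary variables are independent exactly when their correlation $\rho$ is zero. By Lemma 1(3), $X_i\ci X_j\mid X_l$ implies $\rho_{ij}=\rho_{il}\rho_{lj}$.

For necessity we assume only that no variable is constant and that $|\rho_{ij}|<1$ for all $i\ne j$. Then (a) holds, and (c) holds with $w=-\log|\rho|$. If also $X_i\ci X_l\mid X_j$, then $\rho_{il}=\rho_{il}\rho_{lj}^2$, so $\rho_{il}=0$. Together with Lemma 1(2), this gives (b).

For sufficiency, use states $\pm1$. Put $\rho_e=\varepsilon^{w_e}$ on $\Gamma$ and $\rho_e=0$ elsewhere, with $\varepsilon>0$ small. Let $\mathcal C$ consist of all sets of size at most two and all supports of statements in $\I$. On $W\in\mathcal C$ prescribe the density $1+\sum_{ij\subseteq W}\rho_{ij}x_ix_j$, and apply Lemma 2. If $X_i\ci X_j\mid X_l$ is in $\I$, then by (a) and (c) the density on its support equals
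\[
(1+\rho_{il}x_ix_l)(1+\rho_{lj}x_lx_j),
\]
so the statement holds. The other two statements on that support have the prescribed values by (b) and Lemma 1(2). This proves the characterisation, which can be tested by linear programming.

It remains to allow zeros. Two changes preserve the table of a binary distribution. First, a constant variable may be replaced by an independent fair coin. Second, suppose $|\rho_{ij}|=1$ and $X_j$ is independent of each variable other than $X_i$. Then $X_j$ may be flipped independently with probability $1/4$. Indeed, any third variable is independent of the dependent pair $(X_i,X_j)$ both before and after. On a triple $X_j,X_l,X_m$ with $l,m\ne i$, each statement of order one is equivalent to $X_j\ci(X_l,X_m)$, or to this together with $X_l\ci X_m$. The flip affects neither.

After these changes, $|\rho_{ij}|=1$ if and only if some third index $l$ satisfies
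\[
il\in\Gamma,\qquad X_i\ci X_l\mid X_j,\qquad X_j\ci X_l\mid X_i .
\]
The ``if'' part follows from $\rho_{il}=\rho_{ij}^2\rho_{il}$. So the table determines the classes of variables that are equal up to relabelling. The algorithm checks that this criterion defines a partition, and tests (a)--(c) on one representative of each class. Finally it checks that $\I$ is the table obtained by copying the representatives. In that table, a statement on distinct classes has the same value as for the representatives. Any other statement holds exactly when it has a conditioning variable in the class of one of its other two variables.
\end{proof}

\section{Unfaithful probability distributions beyond the binary triple}

Condition (a) of Theorem 1 fails as soon as the conditioning variable has three states.

\begin{example}
Let $Z$ be uniform on $\{1,2,3\}$, and let the binary variables $X,Y$ be independent given $Z$, with
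\[
P(X=1\mid Z=1,2,3)=\tfrac14,\tfrac34,\tfrac12,\qquad
P(Y=1\mid Z=1,2,3)=\tfrac14,\tfrac14,\tfrac34 .
\]
Then $\I_1(P)=\{X\ci Y,\ X\ci Y\mid Z\}$, which is the table of no DAG.
\end{example}

Here $X$ and $Y$ are independent because two nonzero vectors in Lemma 1(3) are orthogonal. The remaining examples combine many such cancellations so that they perform arithmetic.

An \emph{arithmetic system} has real unknowns, one of which, $o$, must equal $1$. Its equations have the form $x+y=z$ or $xy=z$, and at least one is an addition. It is $\ER$-hard to distinguish systems with a solution in positive numbers from systems with no real solution. To see this, start from the $\ER$-complete problem of whether an integer polynomial of degree at most four has a real zero (Schaefer and \v{S}tefankovi\v{c}, 2017). Write each variable as a difference of two new ones, which may be taken positive. Collect terms to obtain an equation $1+F_+=1+F_-$ with nonnegative coefficients. Compute both sides by additions and multiplications, and equate the results $x,y$ by $xo=y$.

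The \emph{configuration} of a system consists of \emph{points} $i$, each with a set $\sigma_i\subseteq\{1,2,3\}$, and a list of triples of points. There are two points $e_1,e_2$, three points $a_x,b_x,c_x$ for each unknown $x$, and a point $w$ for each addition. Their sets are
\[
\begin{array}{c|cccccc}
i&e_1&e_2&a_x&b_x&c_x&w\\ \hline
\sigma_i&\{1\}&\{2\}&\{1,3\}&\{2,3\}&\{1,2\}&\{1,2,3\}.
\end{array}
\]
The listed triples are
\[
\begin{array}{ll}
\{a_x,b_x,c_o\},\ \{a_x,b_o,c_x\}&\text{for each unknown }x,\\
\{a_z,b_y,c_x\}&\text{for each equation }xy=z,\\
\{w,a_x,e_2\},\ \{w,b_y,e_1\},\ \{w,a_z,c_o\}&\text{for each equation }x+y=z.
\end{array}
\]
A \emph{realisation} assigns to each point a vector $m_i\in\R^3$, whose nonzero coordinates are exactly those in $\sigma_i$, so that each listed triple is linearly dependent.

We also need a version with inner products, in any dimension $r\ge3$. Add points $e_3,\dots,e_r$ with $\sigma_{e_t}=\{t\}$. The \emph{lines} are the indices $t=1,\dots,r$ and the listed triples $\tau$. Certain point--line pairs are \emph{marked}:
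\begin{itemize}
\item $(i,t)$ is marked nonzero if $t\in\sigma_i$, and zero otherwise;
\item $(i,\tau)$ is marked zero if $i\in\tau$;
\item $(e_1,\tau)$ is marked nonzero if $e_1\notin\tau$, and $(e_2,\tau)$ is marked nonzero if $e_1\in\tau$.
\end{itemize}
A \emph{drawing} assigns vectors $p_i$ to points and $q_j$ to lines, in a Euclidean space of dimension at most $r$, so that $\langle p_i,q_j\rangle$ is zero or nonzero as marked. All vectors of a drawing are nonzero.

\begin{lemma}
\begin{enumerate}
\item[(1)] A system with a positive solution has a realisation and a drawing.
\item[(2)] A drawing gives a realisation by $m_i(t)=\langle p_i,q_t\rangle$, $t=1,2,3$.
\item[(3)] A realisation gives a real solution by
\begin{equation}\label{ratio}
x=\frac{m_{a_x}(1)\,m_{a_o}(3)}{m_{a_x}(3)\,m_{a_o}(1)} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (3). Rescaling a vector or a coordinate preserves realisations and the ratio \eqref{ratio}. So we may assume
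\[
m_{a_x}=(\alpha_x,0,1),\quad m_{b_x}=(0,\beta_x,1),\quad m_{c_x}=(-\gamma_x,1,0),\quad m_w=(w_1,w_2,1),
\]
with $\beta_o=\gamma_o=1$. The determinant of $m_{a_z},m_{b_y},m_{c_x}$ is $\gamma_x\beta_y-\alpha_z$. The triples of an unknown therefore give $\alpha_x=\beta_x=\gamma_x$, and in particular $\alpha_o=1$. The triple of a multiplication gives $\alpha_x\alpha_y=\alpha_z$. The triples of an addition give $w_1=\alpha_x$, $w_2=\alpha_y$ and $w_1+w_2=\alpha_z$. The ratio \eqref{ratio} equals $\alpha_x$.

For (1), use the same vectors with $\alpha_x=\beta_x=\gamma_x=x$ and $m_w=(x,y,1)$, and unit vectors for the points $e_t$. For the drawing, pad these with zeros and let $q_t$ be the unit vectors. A triple $\{a_z,b_y,c_x\}$ has the normal vector $(1,x,-z)$. The three triples of an addition have the normal vectors $(1,0,-x)$, $(0,1,-y)$ and $(1,1,-z)$. Take these as the $q_\tau$.

For (2), the $r\times r$ matrix $(\langle p_{e_s},q_t\rangle)$ is diagonal and invertible. Hence the $q_t$ form a basis, and the numbers $\langle p,q_t\rangle$ are coordinates of $p$. The original points lie in the subspace of the first three coordinates. Each $q_\tau$ defines a nonzero functional on this subspace that vanishes on the points of $\tau$, so these points are dependent.
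\end{proof}

\begin{example}[One ternary variable]
Given a system, take a variable $Z$, a variable $X_i$ for each point of its configuration, and variables $Y_t$ and $Y_{\tau t}$ for $t=1,2,3$ and each listed triple $\tau$. Let $\I$ be the table of order $1$ that consists, for all $\tau$, $i\in\tau$ and $t$, of
\begin{equation}\label{one}
X_i\ci Y_{\tau t}\mid Z,\qquad X_i\ci Y_t\mid Y_{\tau t},
\end{equation}
and, if $t\notin\sigma_i$, also of
\[
X_i\ci Y_t,\qquad X_i\ci Y_{\tau t},\qquad X_i\ci Y_{\tau t}\mid Y_t .
\]
If the system has a positive solution, then for each $d\ge2$ this is the table of a strictly positive distribution in which $Z$ has three states and the other variables have $d$. If it is the table of any finite distribution in which $Z$ has at most three states, then the system has a real solution.
\end{example}

\begin{proof}
Take a realisation $(m_i)$. Choose a linear map from $\R^3$ onto the plane of uniformly centred functions of $Z$, whose kernel lies in the span of no listed triple. Let $\varphi_i$ be the image of $m_i$. The map is injective on the span of each $\tau$, so there are centred functions $\psi_{\tau t}$ with
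\[
\langle\varphi_i,\psi_{\tau t}\rangle=m_i(t)\qquad(i\in\tau).
\]
Every point lies in a listed triple, so $\varphi_i\ne0$. The sets $\sigma_i$, $i\in\tau$, cover $\{1,2,3\}$, so $\psi_{\tau t}\ne0$. On the supports of the two statements \eqref{one} prescribe the densities
\begin{gather*}
\bigl(1+\varepsilon\varphi_i(z)\xi(x_i)\bigr)\bigl(1+\varepsilon\psi_{\tau t}(z)\xi(y_{\tau t})\bigr),\\
\bigl(1+\varepsilon^2m_i(t)\xi(x_i)\xi(y_{\tau t})\bigr)\bigl(1+\varepsilon\xi(y_{\tau t})\xi(y_t)\bigr).
\end{gather*}
Each of the four factors is the marginal of its own pair of variables. Averaging the first density over $z$ gives the first factor of the second. Averaging the second over $y_{\tau t}$ gives $1+(2/d)\varepsilon^3m_i(t)\xi(x_i)\xi(y_t)$, which does not depend on $\tau$. So the densities are consistent. They satisfy \eqref{one} and have exactly the prescribed independent pairs. The other statements on these supports agree with $\I$ by Lemma 1(2). For small $\varepsilon>0$, Lemma 2 gives a distribution with table $\I$.

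Conversely, suppose $\I_1(P)=\I$. By Lemma 1(4), choose centred $f_i(X_i)$ and $h_t(Y_t)$ so that $m_i(t)=E[f_ih_t]$ is nonzero exactly for $t\in\sigma_i$. Put $h_{\tau t}=E[h_t|Y_{\tau t}]$. For $i\in\tau$, two applications of Lemma 1(3) give
\[
m_i(t)=E[f_ih_{\tau t}]=\bigl\langle E[f_i|Z],E[h_{\tau t}|Z]\bigr\rangle .
\]
So the matrix $(m_i(t))_{i\in\tau,\,t\le3}$ has rank at most two. Hence $(m_i)$ is a realisation, and Lemma 3(3) applies.
\end{proof}

In the next example all variables are binary, each has at most two parents, and faithfulness fails only at order zero.

\begin{example}[Two binary causes]
Take a simple matroid of rank three. Call its elements points and its flats of rank two lines. Let $G$ have two parentless vertices $Z_1,Z_2$ and a common child $X_v$ of both for each point and each line $v$. Put
\[
\I=\I_G\cup\{X_a\ci X_b:\text{ the point $a$ lies on the line $b$}\}.
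\]
If the matroid is representable over $\R$, then $\I=\I_\infty(P)$ for a strictly positive binary $P$. Otherwise $\I$ is the table of no binary distribution.
\end{example}

\begin{proof}
Suppose a binary distribution has table $\I$. The centred functions $E[X_v|Z_1,Z_2]-EX_v$ lie in a space of dimension at most three. By Lemma 1(3), those of a point and a line are orthogonal exactly when the point lies on the line. Every line misses some point, so its vector is nonzero, and three collinear points have dependent vectors. Three noncollinear points and the three opposite sides of their triangle have an invertible diagonal matrix of inner products, so these points have independent vectors. This is a representation.

Conversely, take a representation by vectors $p_a\in\R^3$, and normal vectors $q_b$ for the lines. Distinct points have nonparallel vectors, and so do distinct lines. Use states $\pm1$, let $(Z_1,Z_2)$ be uniform, and identify $\R^3$ with the span of the orthonormal functions $z_1,z_2,z_1z_2$. For an invertible matrix $A$, put $u_a=Ap_a$ and $u_b=A^{-T}q_b$. Let the children be independent given $(Z_1,Z_2)$, with $E[X_v|Z_1,Z_2]=\varepsilon_vu_v$. All statements in $\I$ then hold.

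For any other statement $s$, the quantities $\Delta_s(x)$ are rational functions of $A$ and the $\varepsilon_v$. It suffices to show that $s$ fails for some parameters, because generic parameters with small $\varepsilon_v$ then violate all such statements at once. Setting $\varepsilon_c=0$ makes $X_c$ an independent coin, so children may be deleted from the conditioning set. Up to symmetry, the following cases remain. In each, $A$ is chosen to give the stated vectors.
\begin{itemize}
\item $X_a\ci Z_1$ and $X_a\ci Z_1\mid Z_2$ fail when $u_a=z_1$.
\item $Z_1\ci Z_2\mid X_c$ fails when $u_c=z_1z_2$.
\item If $a,b$ are two points or two lines, take $u_a=z_2$ and $u_b=z_1+z_2$. If they are a point and a line that misses it, take $u_a=z_2$ and $u_b$ a nonzero multiple of $z_2$. In both cases $X_a\ci X_b$ and $X_a\ci X_b\mid Z_1$ fail.
\item If $a$ lies on $b$, then $X_a\ci X_b\mid Z_1$ fails when $u_a=z_2$ and $u_b=z_1z_2$.
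\item If $a$ lies on $b$, consider $X_a\ci X_b\mid X_c$. By the symmetry between points and lines, let $c$ be a point, and put $\kappa=\langle p_c,q_b\rangle$. There is a basis $p_a,v,v'$ with $\langle v,q_b\rangle=1$, $\langle v',q_b\rangle=0$ and $p_c=\kappa v+v'$. Mapping it to $z_1,z_2,z_1z_2$ gives $u_a=z_1$, $u_b=z_2$ and $u_c=\kappa z_2+z_1z_2$. Then $X_a\ci X_c$, so the statement would imply $X_a\ci(X_b,X_c)$. But $EX_a=0$ and $E[X_aX_bX_c]=\varepsilon_a\varepsilon_b\varepsilon_c\neq0$. \qedhere
\end{itemize}
\end{proof}

Example 3 uses one variable for each point, so its full table is exponentially longer than the matroid. The last example represents points and lines by \emph{sets} of variables, so that logarithmically many variables suffice.

\begin{example}[Points and lines as sets of variables]
All variables have $d$ states. Let $Z$ consist of one or two variables, with $r+1\ge4$ joint states. Given a system, take its points, lines and marked pairs in dimension $r$. Take two further disjoint blocks of variables. Give each point $i$ a nonempty subset $T_i$ of the first block and each line $j$ a nonempty subset $T_j$ of the second, so that none of these sets is contained in another.

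Fix a rational basis of the uniformly centred functions of $Z$. Read $p\in\R^r$ as a function $p(z)$ in this basis and $q\in\R^r$ as a function $q(z)$ in the dual basis, so that the uniform mean of $p(z)q(z)$ is $\langle p,q\rangle$. For a marked pair $(i,j)$, let $W_{ij}$ consist of $Z$, $T_i$ and $T_j$, and put
\begin{equation}\label{g}
g_{ij}^{p,q}=\bigl(1+p(z)\chi_{T_i}\bigr)\bigl(1+q(z)\chi_{T_j}\bigr).
\end{equation}
Let $O_{ij}$ be the set of pairs of nonzero vectors $(p,q)$ whose inner product is zero or nonzero as marked. Let $\I$ consist of the statements $s$ with support in some $W_{ij}$ for which $\Delta_s$, computed formally from \eqref{g}, vanishes on all of $O_{ij}$.

If the system has a positive solution, then $\I=\I_\infty(P)$ for a strictly positive $P$. If any distribution agrees with $\I$ on all statements supported in the sets $W_{ij}$, then the system has a real solution.
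\end{example}

\begin{proof}
The marginal of \eqref{g} on $W\subseteq W_{ij}$ involves $p$ only if $T_i\subseteq W$, and $q$ only if $T_j\subseteq W$. Suppose $W$ also lies in $W_{i'j'}$ for a different marked pair. If $W$ contains $T_i$ or $T_{i'}$, then $i=i'$, and likewise for lines. So the two marginals are given by the same formula, which involves at most one vector. That vector takes all nonzero values in both $O_{ij}$ and $O_{i'j'}$. Hence membership in $\I$ does not depend on which $W_{ij}$ is used. For the same reason, the densities $g_{ij}^{p_i,q_j}$ are consistent for any small vectors $p_i,q_j$.

The maps $(p,q)\mapsto(Ap,\theta A^{-T}q)$, with $A$ invertible and $\theta\ne0$, act transitively on each $O_{ij}$. Indeed, a basis adapted to $p$ and $q^\perp$ takes $p$ to the first unit vector. It takes $q$ to a multiple of the second unit vector if $\langle p,q\rangle=0$, and of the first otherwise.

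Now take a drawing, and apply one such map to all its vectors. For each $s\notin\I$ supported in some $W_{ij}$, transitivity shows that some $\Delta_s(x)$ is a nonzero rational function of $(A,\theta)$. Choose $(A,\theta)$ outside these finitely many zero sets, and so that all the vectors become small. The densities \eqref{g} then agree with $\I$ on every $W_{ij}$, and Lemma 2 gives $P$.

For the converse, note two properties of $\I$. By \eqref{g}, it contains all the statements that make up $X_{T_i}\ci X_{T_j}\mid Z$ in Lemma 1(1). Also, the marginal of \eqref{g} on $T=T_i\cup T_j$ is $1+\langle p,q\rangle\chi_T$. Therefore:
\begin{quote}
$(*)$ $\I$ contains every statement supported in a proper subset of $T$. It contains the statements with support $T$ exactly when $(i,j)$ is marked zero.
\end{quote}
So under a distribution that agrees with $\I$, the vectors $X_{T_i}$ and $X_{T_j}$ are independent given $Z$, and they are independent exactly when $(i,j)$ is marked zero. Choose centred $f_i(X_{T_i})$ and $h_j(X_{T_j})$ by Lemma 1(4). By Lemma 1(3), the vectors $E[f_i|Z]$ and $E[h_j|Z]$ form a drawing. Lemma 3 gives a real solution.
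\end{proof}

\section{General independence tables of discrete variables}

\begin{theorem}
Fix $d\ge2$ and $k\in\{0,1,2,\dots,\infty\}$.
\begin{enumerate}
\item[(1)] If $k=0$ or $(k,d)=(1,2)$, then $\Rec(k,d)$ and $\Rec^+(k,d)$ are decidable in polynomial time.
\item[(2)] In every other case, both problems are $\ER$-complete.
\item[(3)] For $k=1$, both problems are already $\ER$-complete when one designated variable has three states and all others have two.
\item[(4)] Let $G$ consist of two parentless vertices and their common children, and let $\mathscr E$ be a set of marginal independences between children. Given $G$ and $\mathscr E$, it is $\ER$-hard to decide whether $\I_G\cup\mathscr E$ is the table of a binary distribution, with or without strict positivity.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k=0$ every table occurs: apply Lemma 2 with uniform marginals on the single variables and on the pairs that are to be independent. With Theorem 1, this proves (1).

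We next show membership in $\ER$. For $k=\infty$, the number $d^n$ of unknown probabilities is polynomial in the length of the table. The conditions on them are the polynomial conditions $\sum_x\Delta_s(x)^2=0$ or $>0$.

For finite $k$, the table depends only on $L=O(n^{k+2})$ marginal probabilities. By Carath\'eodory's theorem, any distribution has the same such marginals as one on at most $L+1$ points. Quantify over these points, coded by zeros and ones, and over their weights. The strictly positive distributions are the mixtures $(1-t)Q+tU$ with $0<t\le1$ and $U$ uniform, so in that case apply the argument to $Q$. The same reasoning covers (3).

For hardness, reduce from arithmetic systems. Example 2 proves (3) and the case $(k,d)=(1,3)$. For the other cases of (2), use Example 4 as follows.
\begin{itemize}
\item If $k=1$ and $d\ge4$, let $Z$ be one variable. If $2\le k<\infty$, let $Z$ be two variables. In both cases let the sets $T_i,T_j$ be singletons. Every statement supported in some $W_{ij}$ then has order at most $k$, so $\I$ is a table of order $k$.
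\item If $k=\infty$, let $Z$ be two variables. Suppose there are at most $N$ points and at most $N$ lines. Give each block $m=O(\log N)$ variables, where $\binom m{\lfloor m/2\rfloor}\ge N$, and use distinct subsets of size $\lfloor m/2\rfloor$. Then $n=2m+2$, so the full table has length polynomial in $N$.
\end{itemize}
The table can be computed in polynomial time without solving the system. To test whether $\Delta_s(x)$ vanishes on $O_{ij}$, substitute $(Ap_0,\theta A^{-T}q_0)$ for a fixed rational pair $(p_0,q_0)\in O_{ij}$ and expand. The result is a rational function of bounded degree in $r^2+1$ variables. Only $d^{|W_{ij}|}$ configurations are involved, which is polynomial in $N$. This proves (2).

Part (4) follows from Example 3. Representability over $\R$ of matroids of rank three is $\ER$-complete (Kim et al., 2024), and removing loops and parallel elements does not affect it.
\end{proof}

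The second theorem measures how weak a dependence a table can force. For a binary distribution $P$, let $\mu(P)$ be the total variation distance from $P$ to the set of distributions that satisfy some statement violated by $P$. Put $\mu(P)=1$ if $P$ violates none. Thus $P$ has a dependence such that any test of it from $M$ observations has power at most its level plus $M\mu(P)$. For a table that occurs, put
\[
\lambda(\I)=\sup\{\mu(P): P\text{ binary},\ \I_\infty(P)=\I\}.
\]
Let $\lambda_n$ be the least value of $\lambda(\I)$ for tables on $n$ variables.

\begin{theorem}
\begin{enumerate}
\item[(1)] For every DAG $G$ on $n$ vertices, $\lambda(\I_G)\ge2^{-O(n^2)}$.
\item[(2)] For general binary tables,
\[
\frac n2-O(\log n)\ \le\ \log_2\log_2\log_2\frac1{\lambda_n}\ \le\ n+O(1).
\]
The left inequality is witnessed by the table of a strictly positive distribution.
\end{enumerate}
\end{theorem}

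\begin{proof}
Moving $P$ by $\eta$ in total variation changes each $\Delta_s(x)$ by at most $4\eta$. Hence
\begin{equation}\label{mu}
4\mu(P)\ge\min_{s\notin\I_\infty(P)}\max_x|\Delta_s(x)|.
\end{equation}

(1) A faithful binary distribution exists (Meek, 1995). So for each $s\notin\I_G$, some $\Delta_s(x)$ is a nonzero polynomial in the conditional probabilities of $G$, of degree at most two in each. The product of these polynomials has degree at most $n^22^{n+1}$ in each variable. It is therefore nonzero at a point with coordinates in $\{1/M,\dots,(M-1)/M\}$, where $M=n^22^{n+1}+2$. There each factor is a nonzero integer multiple of $M^{-2n}$. Now apply \eqref{mu}.

(2) For the right inequality we use the following bound of Basu and Roy (2010). Let a nonempty subset of $\R^K$ be defined by sign conditions on $S$ integer polynomials of degree at most $D\ge2$, with coefficients of at most $B$ bits. Then it contains a point of norm at most $2^{(B+\log S)D^{O(K)}}$.

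Given a table $\I$ that occurs, apply this to the set of pairs $(P,y)$ such that $P$ is a distribution, $\Delta_s=0$ for $s\in\I$, and $y\sum_x\Delta_s(x)^2\ge1$ for $s\notin\I$. Here $K=2^n+1$, $D=5$ and $B+\log S=O(n)$. We obtain a distribution with table $\I$ and $y\le2^{2^{O(2^n)}}$. By \eqref{mu}, $4\mu(P)\ge(2^ny)^{-1/2}$, as required.

For the left inequality, take the system
\[
o+o=x_0,\qquad x_{l-1}x_{l-1}=x_l\quad(l=1,\dots,N).
\]
Its only solution is positive and has $x_N=2^{2^N}$. In dimension $r=3$ it has at most $3N+10$ points and at most $3N+10$ lines. Use Example 4 with $d=2$, blocks of $m=\lfloor n/2\rfloor-1$ variables, and subsets of size $\lfloor m/2\rfloor$. If $n$ is odd, one variable lies in no $W_{ij}$. We can take $N=\Omega(2^{n/2}/\sqrt n)$. The resulting table $\I$ belongs to a strictly positive distribution.

Let $P$ be any distribution on $\{0,1\}^n$ with table $\I$. Fix a marked pair $(i,j)$ and put $T=T_i\cup T_j$. By $(*)$ and Lemma 1(1), the variables in any proper subset of $T$ are mutually independent. So the difference between the law of $X_T$ and the product of its one-variable marginals sums to zero in each coordinate. Hence
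\[
P(x_T)=\prod_{a\in T}P(x_a)+m_{ij}\prod_{a\in T}(2x_a-1)
\]
for a number $m_{ij}$. By $(*)$, it is zero exactly when the pair is marked zero.

Put $f_i=\prod_{a\in T_i}(X_a-EX_a)$ and $h_j=\prod_{a\in T_j}(X_a-EX_a)$. These functions are centred. Since $\sum_{x=0}^1(2x-1)(x-EX_a)=1$, we have $E[f_ih_j]=m_{ij}$, and in particular $|m_{ij}|\le1$. By Lemma 1(3), the vectors $E[f_i|Z]$ and $E[h_j|Z]$ form a drawing with inner products $m_{ij}$.

If $m_{ij}\ne0$, replace the law of $X_T$ by the product of its marginals, keeping a version of the conditional law of the other variables. This moves $P$ by at most $2^n|m_{ij}|$ and makes a violated statement true. So $|m_{ij}|\ge2^{-n}\mu(P)$.

By Lemma 3, the value $x_N$ is a ratio \eqref{ratio} of four nonzero numbers $m_{ij}$, two in the numerator and two in the denominator. Therefore $2^{2^N}\le(2^n/\mu(P))^2$, that is,
\[
\mu(P)\le2^{\,n-2^{N-1}} .
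\]
This holds for every $P$ with table $\I$, and $\log_2N\ge n/2-O(\log n)$.
\end{proof}

\section{Discussion}

The binary triple is exceptional because conditioning on one binary variable relates correlations by multiplication alone, and logarithms make these relations linear. A third state, or a second conditioning variable, introduces addition and with it arbitrary polynomial equations.

This limits any attempt to extend a case-by-case list of unfaithful distributions. Suppose that, in one of the cases of Theorem 2(2), a sound system of rules refuted every impossible table by a derivation checkable in time polynomial in the length of the table. Then NP would equal coNP. A modified PC algorithm can check efficiently whether its binary tests of order at most one are jointly possible. Unless $\mathrm P=\ER$, no such check exists at order two, or with one ternary variable. Theorem 3 adds that a possible table may still be beyond the reach of any realistic sample. Uhler et al.\ (2013) show that many Gaussian parameter values of a DAG have weak dependences; here no choice of binary distribution avoids them.

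These are worst-case results, and they do not say how often such tables arise from data. We have not determined the coefficient of $n$ in Theorem 3(2), which lies between $1/2$ and $1$. The corresponding classification for complete Gaussian tables is also left open.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Basu, S. and Roy, M.-F. (2010). Bounding the radii of balls meeting every connected component of semi-algebraic sets. \emph{J. Symbolic Comput.} 45, 1270--1279.
\item Boege, T. (2022). \emph{The Gaussian conditional independence inference problem}. PhD thesis, Universit\"at Magdeburg.
\item Chv\'atal, V., Mat\'u\v{s}, F. and Zw\'ol\v{s}, Y. (2016). Patterns of conjunctive forks. arXiv:1608.03949.
\item Clarke, O., Grace, K., Mohammadi, F. and Motwani, H. J. (2023). Matroid stratifications of hypergraph varieties, their realization spaces, and discrete conditional independence models. \emph{Int. Math. Res. Not.}
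\item \emph{Conditional-independence structures of four binary variables}. Preprint, arXiv:2612.43101.
\item Goodman, J. E., Pollack, R. and Sturmfels, B. (1989). Coordinate representation of order types requires exponential storage. \emph{Proc. STOC}.
\item Kim, E. J., de Mesmay, A. and Miltzow, T. (2024). Representing matroids over the reals is $\ER$-complete. \emph{Discrete Math. Theor. Comput. Sci.} 26.
\item K\"uhne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.
\item Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. \emph{IEEE Trans. Inform. Theory} 69. arXiv:2205.11461.
\item Liu, J. (2025). Unfaithful probability distributions in binary triple of causality directed acyclic graph. arXiv:2501.18337.
\item Makowski, M. (2024). On the complexity of the conditional independence implication problem with bounded cardinalities. \emph{Proc. MFCS}. arXiv:2408.02550.
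\item Mat\'u\v{s}, F. (1999). Conditional independences among four random variables III: final conclusion. \emph{Combin. Probab. Comput.} 8, 269--276.
\item Mat\'u\v{s}, F. (2018). On patterns of conditional independences and covariance signs among binary variables. \emph{Acta Math. Hungar.} 154, 511--524.
\item Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. \emph{Proc. UAI}.
\item Mn\"ev, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. \emph{Lecture Notes in Math.} 1346, 527--543.
\item Robins, J. M., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. \emph{Biometrika} 90, 491--515.
\item Schaefer, M. and \v{S}tefankovi\v{c}, D. (2017). Fixed points, Nash equilibria, and the existential theory of the reals. \emph{Theory Comput. Syst.} 60, 172--193.
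\item Shor, P. W. (1991). Stretchability of pseudolines is NP-hard. In \emph{Applied Geometry and Discrete Mathematics}, 531--554. AMS.
\item \v{S}ime\v{c}ek, P. (2006). Classes of Gaussian, discrete and binary representable independence models have no finite characterization. \emph{Proc. Prague Stochastics}.
\item Spirtes, P., Glymour, C. and Scheines, R. (2000). \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press.
\item Studen\'y, M. (1992). Conditional independence relations have no finite complete characterization. \emph{Trans. 11th Prague Conference}, vol. B, 377--396.
\item Studen\'y, M. (2005). \emph{Probabilistic Conditional Independence Structures}. Springer.
\item Uhler, C., Raskutti, G., B\"uhlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. \emph{Ann. Statist.} 41, 436--463.
\item Verma, T. and Pearl, J. (1992). An algorithm for deciding if a set of observed independencies has a causal explanation. \emph{Proc. UAI}.
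\item Wien\"obst, M. and Li\'skiewicz, M. (2020). Recovering causal structures from low-order conditional independencies. \emph{Proc. AAAI}.
\end{list}

\end{document}
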